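# A DIMENSION-FREE RATE OF MONOTONE CONVERGENCE FOR OPERATORS WITH ISOTONE DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [12] Potra studied iterative procedures of the form

$$Fx_n+A_n(x_{n+1}-x_n)=0,\qquad Fy_n+A_n(y_{n+1}-y_n)=0,\qquad n=0,1,2,\ldots \tag{1}$$

where $A_n$ is a derivative or a divided difference of $F$, formed at already computed terms of one of the two sequences. This class contains the Newton–Fourier method [11], the secant method [13] and their multi-step versions. Under a Lipschitz condition and a smallness condition he obtained sharp error estimates. Under order hypotheses he obtained monotone enclosures $x_n\le x^*\le y_n$ from arbitrarily distant starting points, but no estimate of their width.

It is natural to ask whether order hypotheses alone can yield an error estimate. For the procedures (1) they yield none that is independent of the dimension: in $\mathbb R^N$ the first $N-1$ steps may leave the width almost unchanged. We shall show that a modified procedure reduces the width by an absolute factor at every step.

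We work in $\mathbb R^N$ or, more generally, in a space $C(K)$. Let $A(u,v)$ be either the derivative $F'(v)$ or a divided difference of $F$, and suppose that it is isotone and has a nonnegative inverse. Let $Fx_0\le0\le Fy_0$, and let $e$ be a strictly positive weight with $A(x_0,x_0)e\ge0$. With $\|x\|_e=\max|x|/e$, the procedure is

$$h_n=\tfrac12\|y_n-x_n\|_e,\qquad m_n=(x_n+h_ne)\wedge y_n,\qquad r_n=(Fm_n)^-, \tag{2}$$

$$\Big(A(x_n,m_n)+\frac{r_n}{h_ne}\Big)s_n=r_n, \tag{3}$$

$$x_{n+1}=x_n+s_n,\qquad y_{n+1}=y_n\wedge(m_n+2s_n). \tag{4}$$

Thus $F$ is linearized in the middle of the enclosure, and a diagonal term proportional to the residual is added.

In the first part of the paper we prove that

$$\|y_{n+1}-x_{n+1}\|_e\le\tfrac34\|y_n-x_n\|_e \tag{5}$$

if the operators $A(u,v)$ are nonpositive off the diagonal. This sign condition can be removed at the cost of a second linear equation per step. The factor $3/4$ involves no dimension, Lipschitz constant or condition number. If (3) is replaced by a linear complementarity problem, the factor becomes $1/2$ per evaluation of $F$ and $F'$.

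In particular, the obstacle problem for an M-matrix, symmetric or not, is solved to relative accuracy $\varepsilon$ in the norm $\|\cdot\|_e$ with $O(\log(1/\varepsilon))$ linear systems, whatever its size $N$. The classical bound for this problem is about $N$ systems [2], [3]. The best general bound known to us is $N^{1/3}$ up to logarithmic factors, proved by Vladu [15] for symmetric matrices.

In the second part we prove lower bounds for deterministic algorithms. The factor $1/2$ is optimal in every dimension, so that these equations need exactly as many evaluations as a single scalar equation. The order $\log(1/\varepsilon)$ is optimal for obstacle problems of unrestricted size, if the matrix is accessed through products and diagonally modified linear systems. If isotonicity of the derivative is replaced by convexity of $F$, no algorithm has a dimension-free rate.

In the last part we drop convexity for systems $Sx+\varphi(x)=0$, where $S$ is an M-matrix and $\varphi$ is diagonal and nondecreasing. A related derivative-free procedure needs a number of linear systems bounded by a product of two logarithms, one of which contains a condition number.

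## 2. Notation

Throughout the paper $K$ is a compact Hausdorff space and $X=C(K)$, with the maximum norm $\|\cdot\|$ and the pointwise ordering. This includes $\mathbb R^N$, $C[0,1]$ and, up to isomorphism, the spaces $L^\infty$. We write $x\wedge y$ and $x\vee y$ for the pointwise minimum and maximum, and we put $x^+=x\vee0$, $x^-=(-x)^+$ and $[x,y]=\{z;\ x\le z\le y\}$. The constant function one is denoted by $\mathbf 1$. A strictly positive $e\in X$ is called a weight. Products and quotients are pointwise, and a function also denotes the operator of multiplication by it.

A linear operator $P$ is nonnegative if $x\ge0$ implies $Px\ge0$. In this case its norm with respect to $\|\cdot\|_e$ is $\|Pe\|_e$. We write $B\le C$ if $C-B$ is nonnegative.

A linear operator $B$ on $X$ is called an M-operator if $B\le\lambda I$ for some $\lambda>0$ and $B$ has a nonnegative inverse. In $\mathbb R^N$ these are the nonsingular M-matrices. For such an operator

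$$w\ge0,\quad w(t)=0\quad\Longrightarrow\quad (Bw)(t)\le0. \tag{6}$$

Applying (6) to $w^-$ and to $w^+$ we obtain, for every $w\in X$,

$$Bw^+\le Bw\ \text{ where } w\ge0,\qquad Bw^+\le0\ \text{ where } w\le0. \tag{7}$$

The function $q=B^{-1}\mathbf 1$ is a weight, because $q\ge0$ and $\lambda q\ge Bq=\mathbf 1$. Let $\rho\in X$, $\rho\geq 0$, and put $\sigma=\lambda+\|\rho\|$. The operator $P=I-(B+\rho)/\sigma$ is nonnegative and $Pq\le q-\mathbf 1/\sigma$, so that $P$ is a contraction for $\|\cdot\|_q$. The Neumann series shows that $B+\rho$ is again an M-operator.

## 3. Monotone convergence

Let $x_0\le y_0$ and $F:[x_0,y_0]\to X$. Suppose that a linear operator $A(u,v)$ is given for all $u\le v$ in $[x_0,y_0]$, and put $A_-=A(x_0,x_0)$. We shall use the following hypotheses, in which all points belong to $[x_0,y_0]$:

$$Fx_0\le0\le Fy_0, \tag{H1}$$

$$Fy-Fx\ge A(u,v)(y-x),\qquad u\le v\le x\le y, \tag{H2}$$

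$$Fy-Fu\le A(u,v)(y-u),\qquad u\le y\le v, \tag{H3}$$

$$A(u,v)\le\lambda I\ \text{ for a fixed }\lambda>0,\qquad A(u,v)^{-1}\ge0. \tag{H4}$$

Hypothesis (H2) is condition (32) of [12]. Both (H2) and (H3) hold with $A(u,v)=F'(v)$ if $F'$ is isotone. They also hold if $A$ is isotone in each argument and is a divided difference, that is, $A(u,v)(v-u)=Fv-Fu$. The other three combinations of signs considered in [12] reduce to this one by changing $F$ into $-F$, or $x$ into $-x$, or both.

A pair $x\le y$ in $[x_0,y_0]$ with $Fx\le0\le Fy$ will be called an enclosure. The desired conclusion is

$$x_n\le x_{n+1}\le y_{n+1}\le y_n,\qquad Fx_n\le0\le Fy_n,\qquad n=0,1,2,\ldots \tag{C}$$

If $x_n=y_n$, we agree that both sequences remain constant from then on.

**3.1. Theorem.** *Assume (H1)–(H4), and let $e$ be a weight with $A_-e\ge0$, for example $e=A_-^{-1}\mathbf 1$. Then:*

*1°. The procedure (2)–(4) is well defined and (C) holds.*

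*2°. The estimate (5) holds for every $n$.*

*3°. The equation $Fx=0$ has exactly one root $x^*$ in $[x_0,y_0]$, and $x_n\le x^*\le y_n$ for every $n$.*

*Proof.* From (H3) and (H4) we have

$$Fy-Fx\le\lambda(y-x),\qquad x\le y. \tag{8}$$

In particular, if $x\le y$, then $Fy\le Fx$ at each point where $x=y$.

Let $(x,y)$ be an enclosure with $x\neq y$. Define $h,m,r$ by (2), and put $d=m-x$ and $B=A(x,m)$. Then $0\le d\le he$ and $0\le y-m\le he$.

At a point where $d<he$ we have $m=y$, and (8) gives $Fm\ge Fy\ge0\ge Fx$ there. At a point where $d=he$, hypothesis (H2) and (6), applied to $he-d$, give

$$Fm-Fx\ge A_-d\ge hA_-e\ge0.$$

Hence $Fx\le Fm$ everywhere. Using also $Fx\le0$ and (H3), we obtain

$$Fx\le-r,\qquad Bd\ge0,\qquad r=0\ \text{ where } d<he. \tag{9}$$

Consider now any two functions $s,\bar s\in X$ such that

$$0\le s\le he,\qquad Bs\le r,\qquad \bar s\ge0,\qquad B\bar s\ge r\ \text{ where }\bar s<he. \tag{10}$$

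We claim that $x'=x+s$ and $y'=y\wedge(m+\bar s)$ form an enclosure, and that

$$x\le x'\le m\le y'\le y,\qquad y'-x'\le he+(\bar s\wedge he)-s. \tag{11}$$

At a point where $s>d$ we have $d<he$, so that $B(s-d)\le r=0$ there, by (9). From (7) it follows that $B(s-d)^+\le0$ everywhere. Hence $s\le d$, that is, $x'\le m$. Now (H3) and (9) give

$$Fx'\le Fx+Bs\le-r+r=0.$$

Next put $w=y'-m=(y-m)\wedge\bar s\ge0$. At a point where $y'=y$ we have $Fy'\ge Fy\ge0$, by (8). At any other point $w=\bar s<he$. There (H2), (6) applied to $\bar s-w$, and (10) give

$$Fy'\ge Fm+Bw\ge Fm+B\bar s\ge Fm+r\ge0.$$

Finally, $y'-x'=d+w-s$, which yields the last inequality in (11). The claim is proved.

Let $\rho=r/(he)$. Since $B+\rho$ is an M-operator, the equation $(B+\rho)s=r$ has a unique solution, and $s\ge0$. By (9) we have $\rho d=r$ and $(B+\rho)d\ge r$, whence $s\le d\le he$. Moreover,

$$Bs=r\Big(1-\frac{s}{he}\Big).$$

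Thus $Bs\le r$ everywhere, and $B(2s)\ge r$ where $2s<he$. This shows that (10) holds with $\bar s=2s$. The minimum of two numbers does not exceed their mean, so that $2s\wedge he\le s+he/2$. From (11) we obtain

$$y'-x'\le\tfrac32he=\tfrac34\|y-x\|_e\,e.$$

Statements 1° and 2° follow by induction.

The intervals $[x_n,y_n]$ are nested and their widths tend to zero. Hence both sequences converge in norm to a point $x^*$ which belongs to all of them. By (8) and (C),

$$-\lambda(y_n-x^*)\le Fx^*\le\lambda(x^*-x_n),$$

so that $Fx^*=0$. If $z$ and $z'$ are two roots and $p=z\vee z'$, then (8) gives $Fp\le0$. By (H2) we have $A_-(p-z)\le Fp-Fz\le0$, whence $p=z$. In the same way $p=z'$. ∎

The constant $\lambda$ appears neither in the procedure nor in the estimate. We have not assumed that $X$ is regular, as is done in Theorem 4.1 of [12], and the space $C[0,1]$ is therefore admitted. On the other hand, we use the lattice structure of $X$, both inequalities (H2) and (H3), and inverses instead of subinverses.

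The diagonal term in (3) has the form used by Coleman and Li [5] for minimization under bounds. Working in a box of geometrically decreasing size is familiar from scaling algorithms such as [8]. We have not found an estimate like (5) in the literature. The global bounds of [6] for Newton's method on positive polynomial systems depend on the dimension, although they also cover singular roots. For general contractions in high dimension, evaluating derivatives does not improve on the factor of Picard's iteration [9].

The condition $A(u,v)\le\lambda I$ is absent from the classical theorems of [11] and [13]. It can be removed here as well.

**3.2. Corollary.** *Let $Y$ be a partially ordered linear space. Let $F:[x_0,y_0]\to Y$ and the linear operators $A(u,v):X\to Y$ satisfy (H1)–(H3). Suppose that each $A(u,v)$ has a nonnegative inverse and that $A(u,v)\le A_+:=A(y_0,y_0)$. For $\varepsilon>0$ put*

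$$e=-A_-^{-1}Fx_0+\varepsilon A_-^{-1}A_+\mathbf 1 .$$

*Apply (2)–(4) to $A_+^{-1}F$ and $A_+^{-1}A$, with $y_0$ replaced by $y_0\wedge(x_0+e)$. Then the intervals $[x_n,y_n]$ are nested, they contain the unique root of $F$, and*

$$y_n-x_n\le(3/4)^ne.$$

*If $-A_-^{-1}Fx_0$ is strictly positive, one may take $\varepsilon=0$.*

*Proof.* Put $\tilde F=A_+^{-1}F$ and $\tilde A=A_+^{-1}A$. Hypotheses (H1)–(H3) are preserved. We have $\tilde A\le I$ and

$$\tilde A^{-1}=I+A^{-1}(A_+-A)\ge I,$$

so that (H4) holds and the root is unique. Moreover $e\ge\varepsilon\mathbf 1$ and $\tilde A_-e=-\tilde Fx_0+\varepsilon\mathbf 1\ge0$.

Let $y=y_0\wedge(x_0+e)$. Where $y=y_0$ we have $\tilde Fy\ge0$, by (8). At the other points (H2) and (6) give $\tilde Fy\ge\tilde Fx_0+\tilde A_-e\ge0$. Thus $(x_0,y)$ is an enclosure with $\|y-x_0\|_e\le1$, and Theorem 3.1 applies. ∎

For $A(u,v)=F'(v)$ and $\varepsilon=0$ we obtain

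$$\|y_n-x_n\|\le(3/4)^n\,\|F'(x_0)^{-1}Fx_0\|.$$

Of the constants in the Kantorovich theorem, only the length of the first Newton step remains, and it need not be small.

Any step which takes an enclosure into a smaller one may be inserted between the steps (2)–(4). Suppose that, in Theorem 3.1, $A(u,v)=F'(v)$ is isotone and Lipschitz continuous. A step (1) with the operator $F'(y)$ takes $(x,y)$ into a smaller enclosure [11], of width at most $F'(y)^{-1}(F'(y)-F'(x))(y-x)$. Alternating the two kinds of steps gives both (5) and quadratic convergence.

The next result shows that (3) need not be solved exactly. Fast iterative solvers for M-matrices, such as that of [1], may therefore be used.

**3.3. Proposition.** *Under the hypotheses of Theorem 3.1, denote by $C_n$ the operator in (3), and let $0\le\eta<1/4$. Suppose that $z_n$ satisfies*

$$|C_nz_n-r_n|\le\eta h_nC_ne,$$

*and replace (4) by*

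$$x_{n+1}=x_n+(z_n-\eta h_ne)^+,\qquad y_{n+1}=y_n\wedge\big(m_n+2(z_n+\eta h_ne)\big).$$

*Then the conclusions of Theorem 3.1 hold with $3/4+\eta$ in place of $3/4$.*

*Proof.* We omit the index $n$ and put $z_\pm=z\pm\eta he$. Then $Cz_-\le r\le Cz_+$. Since $0\le C^{-1}r\le he$, it follows that $z_-\le he$ and $z_+\ge0$. By (7) we have $B(z_-)^+\le r$. Where $2z_+<he$ we have $B(2z_+)\ge2r-2\rho z_+\ge r$. Hence (10) holds with $s=(z_-)^+$ and $\bar s=2z_+$, and (11) gives

$$y'-x'\le\tfrac32he+z_+-z_-=(\tfrac32+2\eta)he.\qquad∎$$

If we count only evaluations, the factor can be lowered to that of bisection.

**3.4. Theorem.** *Under the hypotheses of Theorem 3.1, replace (3) and (4) by*

$$\big(A(x_n,m_n)s_n-r_n\big)\vee(s_n-h_ne)=0, \tag{12}$$

$$x_{n+1}=x_n+s_n,\qquad y_{n+1}=y_n\wedge(m_n+s_n). \tag{13}$$

*Then the conclusions of Theorem 3.1 hold with $1/2$ in place of $3/4$. If $A(u,v)=A(v)$ depends only on $v$, each step evaluates $F$ and $A$ at the single point $m_n$.*

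*Proof.* Equation (12) is equivalent to $s=(Ps+r/\lambda)\wedge he$, where $P=I-B/\lambda$. By Section 2 the right-hand side is a contraction for $\|\cdot\|_q$, and it preserves nonnegativity. Hence (12) has a unique solution, and $s\ge0$. Conditions (10) hold with $\bar s=s$, and (11) gives $y'-x'\le he$. The rest is as before. ∎

These results apply to $Fx=Sx+\varphi(x)$, where $S$ is a nonsingular M-matrix and $\varphi(x)=(\varphi_i(x_i))$ with $\varphi_i$ convex and nondecreasing. For the usual five-point discretization of the Dirichlet problem for $-\Delta u+\varphi(u)=f$ one may take $e=\mathbf 1$. The factor $3/4$ then holds in the maximum norm on every mesh.

Since differentiability is not required, we can also treat the equation

$$x=(Px+b)\wedge g,\qquad x\in\mathbb R^N, \tag{14}$$

where $P\ge0$ has spectral radius less than one. Every linear complementarity problem with a nonsingular M-matrix can be written in this form.

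**3.5. Corollary.** *Let $e$ be a weight with $Pe\le e$. Put $z=(I-P)^{-1}b$ and $\beta=\|(z-g)^+\|_e$. Starting from $x_0=z-\beta e$ and $y_0=z$, the procedure (2)–(4) encloses the solution of (14), and*

$$\|y_n-x_n\|_e\le(3/4)^n\beta .$$

*Each step requires one product with $P$ and one linear system. The matrix of this system is $I-\chi P+\rho$, where $\chi$ is diagonal with entries $0$ or $1$, and $\rho$ is diagonal and nonnegative.*

*Proof.* Take $Fx=x-(Px+b)\wedge g$ and $A(u,v)=I-\chi(v)P$. Here $\chi_i(v)=1$ if $(Pv+b)_i<g_i$, and $\chi_i(v)=0$ otherwise. For $x\le y$, the increment of $((Px+b)\wedge g)_i$ from $x$ to $y$ lies between $0$ and $(P(y-x))_i$. It equals $0$ if $v\le x$ and $\chi_i(v)=0$. It equals $(P(y-x))_i$ if $y\le v$ and $\chi_i(v)=1$. This gives (H2) and (H3).

Since $0\le\chi P\le P$, we have (H4) and $A_-e\ge0$. Finally, $Fy_0=z-z\wedge g\ge0$, while $x_0\le g$ and $x_0\le Px_0+b$. Hence (H1) holds. ∎

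After a change of sign, (14) contains the optimal stopping problem for a transient Markov chain:

$$x=(Px)\vee g,\qquad P\mathbf 1\le\mathbf 1,\qquad 0\le g\le\mathbf 1. \tag{15}$$

Here $e=\mathbf 1$ and $\beta\le1$. The value function is therefore found within $\varepsilon$, at all states, after $\lceil\log(1/\varepsilon)/\log(4/3)\rceil$ steps, whatever the number of states and the lifetime of the chain. Goldberg and Chen [7] have given an expansion which is also independent of the horizon, with error $O(1/k)$ after $k$ levels of nested expectations. For undirected graphs, Chen, Peng and Wang [4] solve the obstacle problem in nearly linear time by a recursion based on graph sparsification.

## 4. Sharpness of the estimates

We first recall why the procedures (1) have no such rate. Examples of this kind are well known for Newton's method (see [2]).

**4.1. Proposition.** *For every $N$ and $\varepsilon>0$ there is an equation (14) in $\mathbb R^N$, satisfying the hypotheses of Theorem 3.1 with $x_0=0$ and $y_0=e=\mathbf 1$, which has the following property. For every choice $A_n=A(y_{p_n},y_{q_n})$ with $0\le q_n\le p_n\le n$, the procedure (1) gives $\|y_n-x^*\|\ge1-\varepsilon$ for all $n<N$.*

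*Proof.* Let $0<\eta<\min(1,\varepsilon)/N$. Take $(Fx)_1=x_1$ and $(Fx)_i=x_i-\min(x_{i-1}+\eta,1)$ for $i\ge2$, with $A$ as in Corollary 3.5. The last coordinate of the root is $(N-1)\eta$.

Suppose that all coordinates of $y_0,\ldots,y_n$ with index greater than $n$ are equal to one. For $i>n+1$ we then have $(Fy_n)_i=0$, and the $i$-th row of $A_n$ is that of $I$. Hence the $i$-th coordinate of $y_{n+1}$ is also one. By induction, the last coordinate of $y_n$ is one for all $n<N$. ∎

In the rest of this section an algorithm is any deterministic rule which chooses each question from the previous answers. Its other computations are not restricted. We construct the examples while the algorithm runs, as in [10].

The next proposition shows that Theorem 3.4 is optimal. It is a variant, for convex functions, of the optimality of bisection [14].

**4.2. Proposition.** *Let $X=C(K)$ be arbitrary and let $\varepsilon>0$. Consider the problems satisfying the hypotheses of Theorem 3.1 with $x_0=0$, $y_0=e=\mathbf 1$ and $A(u,v)=A(v)$. For every algorithm which evaluates $F$ and $A$ at $n$ points, there are two such problems which give the same answers and whose roots are at distance at least $2^{-n}-\varepsilon$.*

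*Proof.* Let first $X=\mathbb R$. We use convex increasing functions, with the right derivative as $A$. Choose $0<\eta<\min(2^{-n-2},\varepsilon/3)$ and put $L_j=(3/\eta)^{n+2-j}$ for $1\le j\le n+1$. Start with $f_0(\xi)=\xi-2$ and $[a_0,b_0]=[0,1]$.

Let $\xi_j\in[0,1]$ be the $j$-th point. If $\xi_j\le(a_{j-1}+b_{j-1})/2$, put $a_j=\max(a_{j-1},\xi_j)$ and $b_j=b_{j-1}$. Otherwise put $a_j=a_{j-1}$ and $b_j=\min(b_{j-1},\xi_j-\eta)$. In both cases answer according to

$$f_j(\xi)=\max\{f_{j-1}(\xi),\,L_j(\xi-b_j)\}.$$

Since $b_j-a_j\ge(b_{j-1}-a_{j-1})/2-\eta$, we have $b_n-a_n\ge2^{-n}-2\eta$. For any $c\in[a_n+\eta,b_n]$, the function $f(\xi)=\max\{f_n(\xi),L_{n+1}(\xi-c)\}$ has the root $c$.

We show that $f=f_j$ near $\xi_j$. In the first case above, every line added after step $j$ has at $\xi_j$ a value at most $-3$, while $f_j(\xi_j)\geq-2$. In the second case every such line has a value at most $L_{j+1}$, while $f_j(\xi_j)\ge L_j\eta=3L_{j+1}$. Thus all the choices of $c$ give the same answers, and it suffices to take the two extreme ones.

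For general $X$, fix $t_0\in K$ and take

$$Fx=x-\big(x(t_0)-f(x(t_0))/L_1\big)\mathbf 1 .$$

Since $0<f'/L_1\le1$, the hypotheses hold. The root is $c\mathbf 1$, and an evaluation of $F$ and $A$ involves $f$ and $f'$ at one point only. ∎

We now turn to the number of linear systems in (15). Suppose that $g$ is known and that $P$ is accessible only through calls of the following kind: given $\alpha,\beta\in\mathbb R^N$, a call returns the solution of

$$u=\alpha+\beta\,(Pu) \tag{16}$$

together with $Pu$. Such calls include products with $P$, linear systems with the matrix $I-P$ plus a nonnegative diagonal, and the evaluation of any stationary randomized stopping rule. A step in Corollary 3.5 takes two calls.

**4.3. Proposition.** *Let $n\ge1$ and $0<c<1/4$. There exist $N$ and $g\in[0,1]^N$ with the following property. For every algorithm making $n$ calls, there are two nilpotent matrices $P\ge0$ with $P\mathbf 1\le\mathbf 1$ which give the same answers, and for which the solutions of (15) are at distance $c^{n+1}$.*

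*Proof.* We shall use the following fact. Given $k$ vectors in $\mathbb R^M$, there is a vector in $[-1,1]^M$ which is orthogonal to them and has at most $k$ coordinates different from $\pm1$. Indeed, any extreme point of the section of the cube by their orthogonal complement has this property.

Choose $M$ with $M/4-(n+3)/2\ge cM$. Divide $N=(n+2)M$ indices into layers $0,1,\ldots,n+1$ of size $M$, and denote by $\langle u\rangle_j$ the mean of $u$ over layer $j$. We take $Pu=0$ on layer $0$, and

$$Pu=\langle u\rangle_{j-1}+\tau_j\,\langle\psi_{j-1}u\rangle_{j-1}\qquad\text{on layer } j\ge1.$$

Here $\tau_j$ and $\psi_j$ are vectors on layer $j$ with entries in $[-1,1]$, which will satisfy

$$\langle\psi_j\rangle_j=0,\qquad\langle\tau_j^+\rangle_j=\langle\psi_j\tau_j^+\rangle_j=c,\qquad 0\le j\le n. \tag{17}$$

The matrix $P$ is then nonnegative and nilpotent, and $P\mathbf 1\le\mathbf 1$. Put $\gamma_0=0$ and $\gamma_j=c+\cdots+c^j$. Let $g=\tau_0^+$ on layer $0$ and $g=\gamma_j$ on layer $j\ge1$. By induction on $j$, the solution of (15) is

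$$x=\gamma_j+c^j\tau_j^+\qquad\text{on layer } j. \tag{18}$$

Denote by $P_k$ the matrix obtained by replacing $\tau_j$ by zero for $j>k$. At the $k$-th call we choose $\psi_k$ and $\tau_k$, and we answer with the solution $u^k$ of (16) for $P_k$ and with $P_ku^k$. On the layers below $k$ the vector $u^k$ is already determined. On layer $k$ it has the form $p+q\tau_k$, with known vectors $p$ and $q$.

Choose $\psi_k$ orthogonal, on layer $k$, to $\mathbf 1,p,u^1,\ldots,u^{k-1}$, with at most $k+1$ entries different from $\pm1$. The set $J$ on which $\psi_k=1$ has at least $M/2-(n+1)$ elements. Choose $\tau_k$ supported in $J$ and orthogonal to $\mathbf 1$ and $q$, with at most two entries in $J$ different from $\pm1$. Then

$$\textstyle\sum\tau_k^+=\frac12\sum|\tau_k|\ge(|J|-2)/2\ge cM.$$

After multiplying $\tau_k$ by a factor in $(0,1]$ we have (17), as well as

$$\langle\psi_ku^l\rangle_k=0,\qquad 1\le l\le k. \tag{19}$$

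The vectors $\psi_0$ and $\tau_0$ are chosen in advance by the same rule, with $p=q=0$.

By (19) we have $Pu^k=P_ku^k$ for all $k\le n$, whatever $\tau_{n+1}$ may be. Hence $\tau_{n+1}=0$ and $\tau_{n+1}=\mathbf 1$ give the same answers. By (18) the corresponding solutions are at distance $c^{n+1}$. ∎

Together with Corollary 3.5, this shows that the worst-case number of calls needed to solve (15) within $\varepsilon$, over all dimensions, is of exact order $\log(1/\varepsilon)$.

Newton's method converges monotonically from above for every convex $F$ whose derivatives have nonnegative inverses [11]. We show that this hypothesis is not sufficient for a dimension-free rate.

**4.4. Proposition.** *Let $N=2n+2$ and $\varepsilon>0$. Consider the mappings $F:[0,\mathbf 1]\subset\mathbb R^N\to\mathbb R^N$ and matrices $A(x)$ which satisfy (H1), (H4), $A(x)\mathbf 1\ge0$ and*

$$Fy-Fx\ge A(x)(y-x)\qquad\text{for all } x,y\in[0,\mathbf 1].$$

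*For every algorithm which evaluates $F$ and $A$ at $n$ points, there are two such problems which give the same answers and whose roots are at distance at least $1-\varepsilon$.*

*Proof.* Choose $0<\theta<1$ with $\theta^{n+1}\ge1-\varepsilon$. We shall label the indices $j_0,i_1,j_1,\ldots,i_n,j_n,l$ and take $Fx=x-Tx$, where $(Tx)_{j_0}=0$ and

$$(Tx)_{i_k}=\theta\min(1,x_{i_1},\ldots,x_{i_{k-1}}),\qquad (Tx)_{j_k}=\theta\min(1,x_{i_1},\ldots,x_{i_k},x_{j_{k-1}}).$$

In the first problem $(Tx)_l=\theta\min(1,x_{i_1},\ldots,x_{i_n})$. In the second problem the entry $x_{j_n}$ is appended to this list. Each row of $A(x)$ is the gradient obtained from the first entry which attains the minimum. Each component of $F$ is a maximum of affine functions, and $I-A(x)$ is nonnegative with row sums at most $\theta$. The hypotheses therefore hold.

The root has $x_{j_k}=0$ and $x_{i_k}=\theta^k$. Its coordinate $l$ is $\theta^{n+1}$ in the first problem and $0$ in the second.

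Fix $j_0$ in advance. When the $k$-th point $x$ is given, let $i_k$ be an unlabelled index at which $x$ is smallest, and let $j_k$ be any other unlabelled index. The labelled rows involve only labelled indices, so that their answers are determined. In every other row the list begins with $1,x_{i_1},\ldots,x_{i_k}$, and all its later entries are at least $x_{i_k}$. Hence these answers do not depend on the later labels, or on the choice between the two problems. ∎

## 5. Equations without convexity

In this section $X=\mathbb R^N$ and

$$Fx=Sx+\varphi(x),\qquad\varphi(x)=(\varphi_i(x_i)).$$

Here $S$ is a nonsingular M-matrix with $S\mathbf 1\ge0$. The last condition can always be achieved by scaling the variables. The functions $\varphi_i:\mathbb R\to\mathbb R$ are nondecreasing and may have jumps. We call $x^*$ a root if, for each $i$, the number $-(Sx^*)_i$ lies between the one-sided limits of $\varphi_i$ at $x_i^*$.

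We retain the diagonal term of (3), but we take shorter steps and omit the derivative of $\varphi$:

$$\Big(S+\frac{|Fm_n|}{\mu_n}\Big)(m_{n+1}-m_n)=-\tfrac12Fm_n,\qquad n=0,1,2,\ldots \tag{20}$$

**5.1. Theorem.** *Let $x^*$ be a root, let $\delta>0$ satisfy $\|m_0-x^*\|\le\delta$, and let $L\ge2$. Put*

$$h_n=2\delta\Big(1-\frac1{2L}\Big)^n,\qquad\mu_n=\frac{h_n}{L},\qquad M=\|Fm_0\|+\|\varphi(m_0+2\delta\mathbf 1)-\varphi(m_0-2\delta\mathbf 1)\|.$$

*Then the procedure (20) is well defined, and*

$$\|m_n-x^*\|\le h_n+\|S^{-1}\|\,M\exp(-L/2),\qquad n=0,1,2,\ldots \tag{21}$$

*Proof.* Put $g_n=Fm_n$ and $s_n=m_{n+1}-m_n$. The matrix in (20) is a nonsingular M-matrix, and its product with $\mu_n\mathbf 1$ is at least $|g_n|$. Hence $\|s_n\|\le\mu_n/2=h_n-h_{n+1}$. The boxes with centres $m_n$ and radii $h_n$ are therefore nested, and their lower corners $x_n=m_n-h_n\mathbf 1$ satisfy

$$0\le x_{n+1}-x_n=s_n+\tfrac12\mu_n\mathbf 1\le\mu_n\mathbf 1. \tag{22}$$

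Write $g_n=\zeta_n+\omega_n$, where $\zeta_n=S(m_n-x^*)$ and $\omega_n=\varphi(m_n)+Sx^*$. From (20) we obtain, coordinate by coordinate,

$$\zeta_{n+1}=\zeta_n-\theta_ng_n=(1-\theta_n)\zeta_n-\theta_n\omega_n,\qquad\theta_n=\frac12+\frac{s_n\operatorname{sign}g_n}{\mu_n}\in[0,1]. \tag{23}$$

All the points $m_n$ lie in the first box, and $x^*$ lies in its interior. Hence $\|\omega_n\|\le M-\|Fm_0\|$ and $\|\zeta_0\|\le M$. By (23) it follows that $\|\zeta_n\|\le M$ for all $n$.

Fix $n$ and a coordinate in which $x_n>x^*$. Until (24) all vectors are evaluated in this coordinate. Let $k$ be the least index such that $m_j>x^*$ for $k\le j\le n$. For these $j$ we have $\omega_j\ge0$, by the monotonicity of $\varphi$. If $\zeta_j\le0$, then (23) gives $\zeta_{j+1}\le0$. If $\zeta_j>0$, then $g_j>0$, and (22) gives $\theta_j=(x_{j+1}-x_j)/\mu_j$. In both cases

$$\zeta_{j+1}^+\le\Big(1-\frac{x_{j+1}-x_j}{\mu_j}\Big)\zeta_j^+ .$$

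Since the numbers $\mu_j$ decrease, we obtain $\zeta_n\le M\exp(-(x_n-x_k)/\mu_k)$.

If $k=0$, then $x_n-x_0>x^*-x_0\ge\delta=L\mu_0/2$. If $k\ge1$, then $m_{k-1}\le x^*$, and (22) gives

$$x_n-x_k>m_{k-1}-x_k\ge h_{k-1}-\mu_{k-1}=(L-1)\mu_{k-1}\ge L\mu_k/2 .$$

We have proved that

$$\zeta_n\le M\exp(-L/2)\qquad\text{where } x_n>x^*. \tag{24}$$

Now $S(x_n-x^*)=\zeta_n-h_nS\mathbf 1\le\zeta_n$. From (7) and (24) we deduce that

$$S(x_n-x^*)^+\le M\exp(-L/2)\,\mathbf 1 .$$

Applying $S^{-1}$, we see that no coordinate of $m_n-x^*$ exceeds the right-hand side of (21). The same argument, applied to the mapping $x\mapsto-F(-x)$, gives the bound for $x^*-m_n$. ∎

To obtain $\|m_n-x^*\|\le\varepsilon$ it is thus sufficient to take

$$L\ge\max\{2,\ 2\log(2\|S^{-1}\|M/\varepsilon)\},\qquad n\ge2L\log(4\delta/\varepsilon).$$

Each step uses one value of $F$ and one linear system.

The theorem covers discretizations of the Poisson–Boltzmann equation and of the implicit steps of the two-phase Stefan problem, whenever the discrete Laplacian is an M-matrix. It also covers the variational inequality for $Sx-b$ between two obstacles $g\le g'$. For this, take $\varphi_i+b_i$ equal to $-C$ below $g_i$, to $0$ on $[g_i,g_i']$, and to $C$ above $g_i'$, where $C=\|b\|+\|S\|\max(\|g\|,\|g'\|)$. We do not know whether the factor $L$ can be replaced by an absolute constant for these problems.
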